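\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,indentfirst,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}[thm]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Doubly Exponential Degeneracy of the Stochastic Maximum Principle for Fully Coupled FBS$\Delta$Es with Polynomial Terminal Coupling and an LQ Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
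\maketitle

\begin{abstract}
This paper measures how far the maximum principle of Niu, Moon and Meng for fully coupled forward-backward stochastic difference equations (FBS$\Delta$Es) is from characterizing optimality when the terminal coupling is nonlinear. We consider systems of dimension $n$ and horizon $N$ under generalized monotonicity, with possibly random coefficients. The dynamics are affine, the cost has degree $h\in\{1,2\}$, the terminal map is a polynomial of degree $d\ge2$ near the reachable states, and the noise is i.i.d.\ with $s$ values. Put $K=2ns^{N-1}$. On any segment of controls where the cost is not constant, the first nonzero variation has order at most $hd^K$, and this bound is attained when $s\le 2n$. For partially coupled systems the order is at most $hd$. When $s\le2n$ we also construct problems with exactly $d^K$ optimal controls, and with at least $d^K-1$ nonoptimal controls that meet every hypothesis of the sufficient maximum principle except linearity of the terminal map. For every finite $s$, variations up to an order doubly exponential in $N$ decide whether an interior control is locally optimal, and doubly exponential growth is necessary. For noise with infinite support no fixed order suffices. Finally, in a three-dimensional linear-quadratic (LQ) storage model with $\pm1$ noise and a locally quadratic terminal map, nonoptimality of an extremal first appears at order $2^{2^N}$.
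\end{abstract}

\section{Introduction}

The stochastic maximum principle replaces an optimization over adapted controls by a pointwise condition on a Hamiltonian. The condition is necessary under mild hypotheses and sufficient under convexity. When convexity fails, one turns to higher variations of the cost, and it becomes important to know how many of them may be needed.

In continuous time, Peng obtained the general maximum principle for forward systems \cite{Peng90} and then treated forward-backward systems with convex control domains \cite{Peng93}. Solvability of fully coupled equations under monotonicity was established by Hu and Peng \cite{HuPeng} and by Peng and Wu \cite{PengWu}. Yu \cite{Yu} later introduced the more flexible domination-monotonicity conditions. For deterministic systems, necessary conditions of arbitrarily high order were developed by Krener \cite{Krener}.

In discrete time, Ji and Liu \cite{JiLiu} proved maximum principles for partially and fully coupled FBS$\Delta$Es, and Song and Yao \cite{SongYao} derived second-order necessary conditions for stochastic systems. Niu, Meng, Li and Tang \cite{NMLT} carried Yu's framework over to FBS$\Delta$Es. It has since been extended to infinite horizons \cite{MLM} and to mean-field equations \cite{ZMT}. Chen and Zhang \cite{ChenZhang} recently gave an infinite-horizon maximum principle, with a verification theorem under convexity of the Hamiltonian.

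The work closest to ours is that of Niu, Moon and Meng \cite{NMM}, who study fully coupled FBS$\Delta$Es with boundary conditions $x_0=\Lambda(y_0)$ and $y_N=\Phi(x_N)$. Their first-order variational formula and their necessary condition allow nonlinear $\Lambda$ and $\Phi$. Their sufficient condition requires one of these maps to be linear and the other to be constant. Two improvements suggest themselves. One could relax the linearity, or one could continue the variational formula to higher order until it separates optimal from nonoptimal extremals.

We examine both in the simplest nonlinear setting. The dynamics and $\Lambda$ are affine, the cost has degree $h\le2$, and $\Phi$ is a polynomial of degree $d$ near the reachable states. Some such restriction is needed for a quantitative question, since a merely smooth $\Phi$ can make the cost flat to infinite order. Suppose that the noise is i.i.d.\ with $s<\infty$ values, and put $K=2ns^{N-1}$. Under the monotonicity conditions of \cite{NMM}, we prove the following.
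\begin{enumerate}
\item The first nonzero variation along a segment has order at most $hd^K$. This value is attained whenever $s\le2n$ (Theorems \ref{thm:upper} and \ref{thm:order}). For a scalar system with two-point noise, affine cost and quadratic $\Phi$, the worst order is therefore exactly $2^{2^N}$. Under partial coupling it is at most $2$.
\item For $s\le2n$ and a convex quadratic cost, an arbitrarily small nonlinearity in $\Phi$ can produce $d^K$ optimal controls, separated by nonoptimal controls that satisfy all the other hypotheses of the sufficient condition (Theorem \ref{thm:count}).
\item A Taylor polynomial of the cost of explicit degree gives a necessary and sufficient condition for local optimality of an interior control. The least degree that works is doubly exponential in $N$ (Theorem \ref{thm:local}).
\end{enumerate}
If the noise has infinite support, no fixed degree works, already for $n=1$ and $N=2$ with random coefficients (Theorem \ref{thm:infinite}). The order $2^{2^N}$ also occurs in the LQ storage model of \cite{NMM}, in dimension three, once its terminal map is made locally quadratic (Theorem \ref{thm:lq}).

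The mechanism can be seen in the scalar equation
\begin{equation}\label{eq:model}
x_{k+1}=\sqrt2\,x_k-z'_{k+1}+y'_{k+1}w_k,\qquad y_k=\sqrt2\,y'_{k+1}.
\end{equation}
Here $w_k=\pm1$ with equal probabilities, and $y'_{k+1}$, $z'_{k+1}$ are the conditional means of $y_{k+1}$, $y_{k+1}w_k$. Put $a=x+y$ and $c=x-y$, and mark the two possible values at the next time by $\pm$. Then
\[
a^+=\sqrt2\,a,\qquad a^-=c^+,\qquad c^-=\sqrt2\,c .
\]
The terminal condition makes $c$ a function of $a$ in each scenario. The middle identity passes the output of one branch to the other branch as its input. In $N$ steps, the equation therefore composes that function with itself $2^N$ times.

Several ingredients are classical. The variables $x\pm y$ are Minty's \cite{Minty}, and the three identities describe a circulator in the sense of network theory. Reaching $2^N$ compositions by a recursion of depth $N$ recalls Savitch's argument \cite{Savitch}. Chains of $d$-th powers are the standard extremal examples for B\'ezout and \L ojasiewicz bounds, and our upper bounds use the usual tools of that subject \cite{Fulton,Heintz,Kollar}. Repeated folding at shrinking scales appears in \cite{KleeMinty,MairalYu}. Our contribution is to show that adapted monotone systems of fixed dimension attain the algebraic worst case exactly. We know of no earlier bounds of this kind for controlled FBS$\Delta$Es. All results concern exact optimality. The cost differences in the examples are extremely small, and we make no claim about optimization to a fixed accuracy.

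Section 2 states the problem, the assumptions and the results that we quote. Section 3 proves the upper bounds and constructs the examples. Section 4 treats the storage model, and Section 5 concludes.

\section{Notations and Preliminaries}

Let $\T=\{0,\dots,N-1\}$. Let $w_0,\dots,w_{N-1}$ be i.i.d.\ real random variables with mean $0$ and variance $1$. Put $\F_k=\sigma(w_0,\dots,w_k)$, and let $\F_{-1}$ be trivial. We write $\e_j$ for the coordinate vectors of $\R^n$ and $x^{(j)}$ for the coordinates of $x$.

Let $s\in\{2,3,\dots,\infty\}$ be the size of the support of $w_0$. If $s<\infty$, we denote the values by $\alpha_1,\dots,\alpha_s$ and their probabilities by $P_1,\dots,P_s$. In that case a \emph{node of level $k$} is an atom $\nu$ of $\F_{k-1}$, and $\nu i$ denotes the node $\nu\cap\{w_k=\alpha_i\}$. We set
\begin{equation}\label{eq:K}
K=2n\,s^{N-1},\qquad K_0=2n\min\{s,2n\}^{N-1}.
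\end{equation}
Thus $2^N\le K_0\le K$, and $K_0=K$ if $s\le 2n$.

Given nonempty convex sets $U_k\subset\R^m$, let $\U$ be the set of square-integrable controls such that $u_k$ is $\F_{k-1}$-measurable and takes values in $U_k$. For $s<\infty$ we regard $\U$ as a subset of $\R^M$, where $M=m(s^N-1)/(s-1)\le 2ms^{N-1}$.

The state equation is
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
&x_{k+1}=b(k,\theta_k,u_k)+\sigma(k,\theta_k,u_k)w_k,\\
&y_k=-f(k+1,\theta_k,u_k),\qquad k\in\T,\\
&x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N),
\end{aligned}\right.
\end{equation}
where $x_k,y_k\in\R^n$ are $\F_{k-1}$-measurable and
\[
\theta_k=(x_k,y'_{k+1},z'_{k+1}),\qquad y'_{k+1}=\E[y_{k+1}\mid\F_{k-1}],\qquad z'_{k+1}=\E[y_{k+1}w_k\mid\F_{k-1}].
\]
The cost functional is
\begin{equation}\label{eq:cost}
J(u)=\E\Big[\varphi(x_N)+\gamma(y_0)+\sum_{k\in\T}l(k,\theta_k,u_k)\Big].
\end{equation}
The coefficients used at step $k$ are $\F_{k-1}$-measurable, $\Phi$ and $\varphi$ are $\F_{N-1}$-measurable, and $\Lambda$ and $\gamma$ are deterministic. The system is \emph{partially coupled} if $\Lambda$ is constant and $b,\sigma$ do not depend on $(y,z)$.

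\begin{pro}\label{pro:main}
Minimize $J(u)$ over $u\in\U$ subject to \eqref{eq:state}.
\end{pro}

Write $\Gamma=(f,b,\sigma)$. A hat denotes the difference of two arguments, or of the corresponding values at the same control. The first assumption is the generalized monotonicity of \cite{NMM}. Its version with reversed signs reduces to this one by replacing $y$ with $-y$.

\begin{ass}\label{ass:mon}
There are constants $\mu,v\ge0$, exactly one of which is positive, and bounded matrices $\mathsf M,\mathsf G,\mathsf A_k,\mathsf B_k,\mathsf C_k$, measurable like the corresponding coefficients, such that
\[
\langle\widehat\Lambda,\widehat y\rangle\le-\mu|\mathsf M\widehat y|^2,\qquad
\langle\widehat\Phi,\widehat x\rangle\ge v|\mathsf G\widehat x|^2,\qquad
\langle\widehat\Gamma,\widehat\theta\rangle\le-v|\mathsf A_k\widehat x|^2-\mu|\mathsf B_k\widehat y+\mathsf C_k\widehat z|^2 .
\]
Moreover, $\mu|\widehat\Lambda|\le|\mathsf M\widehat y|$ and $v|\widehat\Phi|\le|\mathsf G\widehat x|$. If $\widehat y=\widehat z=0$, then $v|\widehat f|\le|\mathsf A_k\widehat x|$. If $\widehat x=0$, then $\mu|\widehat b|$ and $\mu|\widehat\sigma|$ are at most $|\mathsf B_k\widehat y+\mathsf C_k\widehat z|$.
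\end{ass}

\begin{ass}\label{ass:poly}
Let $d\ge2$ and $h\in\{1,2\}$.

(i) The maps $b,\sigma,f,\Lambda$ are affine, and $l,\varphi,\gamma$ are polynomials of degree at most $h$, all with bounded coefficients.

(ii) The map $\Phi(\omega,\cdot)$ is smooth and uniformly Lipschitz, and $\Phi(\cdot,0)$ is bounded. It agrees with a polynomial map of degree at most $d$ on an open set that contains $x_N(\omega)$ for every admissible control.
\end{ass}

\begin{lem}[{\cite[Theorem 3]{NMLT}}]\label{lem:wp}
If the coefficients are uniformly Lipschitz, are square integrable at the origin and satisfy Assumption \ref{ass:mon}, then \eqref{eq:state} has a unique square-integrable solution for each $u\in\U$. The solution is a Lipschitz function of $u$ in $L^2$.
\end{lem}

The Hamiltonian is $H=\langle b,p\rangle+\langle\sigma,q\rangle+\langle f,r\rangle+l$. The adjoint equation along a control $u^*$ is
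\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
&r_{k+1}=-H_y^*(k)-H_z^*(k)w_k,&& p_k=H_x^*(k),\\
&r_0=-\gamma_y(y_0^*)-\Lambda_y^\top p_0,&& p_N=\varphi_x(x_N^*)-\Phi_x(x_N^*)^\top r_N .
\end{aligned}\right.
\end{equation}
The star on $H$ means evaluation at $(\theta_k^*,u_k^*,p'_{k+1},q'_{k+1},r_k)$, where $p'_{k+1}$ and $q'_{k+1}$ are the conditional means of $p_{k+1}$ and $p_{k+1}w_k$ given $\F_{k-1}$.

For $u^*,u\in\U$, put $u^\eps=u^*+\eps(u-u^*)$. The \emph{variation of order $j$} is the $j$-th derivative of $J(u^\eps)$ at $\eps=0$. If $u$ differs from $u^*$ only at time $k$, then \cite[Theorem 3.3]{NMM} gives
\begin{equation}\label{eq:var}
\frac{d}{d\eps}J(u^\eps)\Big|_{\eps=0}=\E\langle H_u^*(k),u_k-u_k^*\rangle .
\end{equation}
We call $u^*$ a \emph{convex extremal} if $\varphi$ and $\gamma$ are convex, $H$ is convex in $(\theta,u)$, and each $u_k^*$ minimizes $H$ over $U_k$ with the other arguments at their starred values. These are conditions (ii)--(iv) of \cite[Theorem 3.5]{NMM}. That theorem says that a convex extremal is optimal if one of $\Phi,\Lambda$ is linear and the other is constant.

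We also need B\'ezout's inequalities. The degree of a complex algebraic set is the sum of the degrees of all its irreducible components.

\begin{lem}[{\cite[Theorem 1]{Heintz}, \cite[Section 12.3]{Fulton}}]\label{lem:bez}
(i) Algebraic sets $V,W\subset\C^r$ satisfy $\deg(V\cap W)\le\deg V\cdot\deg W$.

(ii) Let $F_1,\dots,F_r$ be polynomials on $\C^r$ of degrees at most $d_1,\dots,d_r$, where $d_i\ge1$. The multiplicities of their isolated common zeros sum to at most $d_1\cdots d_r$. Here the multiplicity at $\zeta$ is $\dim_\C\mathcal O_\zeta/(F_1,\dots,F_r)$, and $\mathcal O_\zeta$ is the ring of holomorphic germs at $\zeta$.
\end{lem}

\section{Limits of the maximum principle for the coupled FBS$\Delta$E system}

We first write the state equation as a polynomial system and deduce an upper bound. We then build a system that composes $K_0$ prescribed maps, and use it for the lower bounds.

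\begin{lem}\label{lem:alg}
Let $s<\infty$, and let Assumptions \ref{ass:mon} and \ref{ass:poly} hold.

(i) The state for a control $u$ is encoded by a vector $\zeta(u)$ that solves a polynomial system $F(\zeta,u)=0$, with as many equations as $\zeta$ has coordinates. All but $K$ of the equations are affine. The others have degree at most $d$, and their nonlinear terms involve only $K$ of the coordinates of $\zeta$. Also $J(u)=\mathcal J(\zeta(u),u)$ for a polynomial $\mathcal J$ of degree at most $h$.

(ii) The matrix $\partial_\zeta F(\zeta(u),u)$ is invertible for each $u\in\U$. Near each admissible control, $J$ is the restriction of an analytic semialgebraic function.

(iii) If $l,\varphi,\gamma$ are convex, then every interior point of $\U$ at which $\nabla J=0$ is a convex extremal.
\end{lem}

\begin{proof}
(i) Let $\zeta$ list the values of $\theta_0,\dots,\theta_{N-1}$ at all nodes, together with a vector $\beta=(\beta_1,\beta_2)\in\R^{2n}$ at each node of level $N-1$. For $k\in\T$, read $y_k$ as an abbreviation for $-f(k+1,\theta_k,u_k)$. The following equations are affine:
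\begin{itemize}
\item the equations for $x_0,\dots,x_{N-1}$ in \eqref{eq:state};
\item the definitions of $(y'_k,z'_k)$ for $1\le k\le N-1$;
\item the equations $\beta=(b,\sigma)(N-1,\theta_{N-1},u_{N-1})$.
\end{itemize}
At each node $\nu$ of level $N-1$ it remains to impose
\[
y'_N=\sum_{i=1}^sP_i\,\Phi(\nu i,\beta_1+\alpha_i\beta_2),\qquad
z'_N=\sum_{i=1}^sP_i\alpha_i\,\Phi(\nu i,\beta_1+\alpha_i\beta_2).
\]
Replace $\Phi$ here by the polynomial from Assumption \ref{ass:poly}. This gives $2ns^{N-1}=K$ equations, nonlinear only in the $K$ coordinates of the vectors $\beta$. Every argument in \eqref{eq:cost}, including $x_N=\beta_1+\beta_2w_{N-1}$, is affine in $(\zeta,u)$. Hence $\deg\mathcal J\le h$.

(ii) A kernel vector of $\partial_\zeta F$ encodes a solution of the homogeneous linearization of \eqref{eq:state}. The linearized coefficients satisfy Assumption \ref{ass:mon}, as one sees by taking limits of difference quotients. By Lemma \ref{lem:wp} that solution vanishes, and so does the kernel vector.

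The implicit function theorem now gives a local analytic semialgebraic solution of $F=0$. Its terminal values stay in the open sets where $\Phi$ is polynomial. By uniqueness it is the state for all nearby admissible controls.

(iii) Equation \eqref{eq:adj} is the transpose of the linearized state equation for the $L^2$ pairing, with the cost gradients as source terms. It is therefore uniquely solvable. At an interior critical point, \eqref{eq:var} gives $H_u^*(k)=0$ for all $k$. Since $H$ is the sum of $l$ and an affine function, it is convex, and $u_k^*$ minimizes it.
\end{proof}

\begin{thm}[Upper bound]\label{thm:upper}
Let $s<\infty$, and let Assumptions \ref{ass:mon} and \ref{ass:poly} hold. Let $u^*,u\in\U$ be such that $g(\eps)=J(u^\eps)$ is not constant on $[0,1]$. Then, for every $c\in\R$, the function $g-c$ has at most $hd^K$ zeros in $[0,1]$, counted with multiplicity. In particular:

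(i) the first nonzero variation has order at most $hd^K$;

(ii) at most $hd^K/2$ of the controls $u^\eps$ with $0<\eps<1$ are optimal.

\noindent If the system is partially coupled, then $g$ is a polynomial of degree at most $hd$.
\end{thm}

\begin{proof}
The function $g$ is analytic and nonconstant, so each zero $\eps_0$ of $g-c$ has a finite order $j$. Consider the square system
\[
F(\zeta,u^\eps)=0,\qquad \mathcal J(\zeta,u^\eps)-c=0
\]
in the complex unknowns $(\zeta,\eps)$. By Lemma \ref{lem:alg}(ii), the components of $F$ and $\eps-\eps_0$ are local holomorphic coordinates at $(\zeta(u^{\eps_0}),\eps_0)$. The local algebra of the system there is thus $\C\{\eps-\eps_0\}/(g-c)$, which has dimension $j$. So this point is an isolated zero of multiplicity $j$. The product of the degree bounds is $hd^K$, and Lemma \ref{lem:bez}(ii) proves the first claim.

For (i), take $c=g(0)$. For (ii), take $c=\min g$ and note that an interior minimum is a zero of order at least two.

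Under partial coupling, $x$ is affine in $\eps$, so $y_N$ has degree at most $d$ in $\eps$. The affine backward recursion preserves this bound, and hence $\deg g\le hd$.
\end{proof}

We now construct the system used for the lower bounds. Let $s<\infty$, $m=1$, $U_k=[-1,1]$ and $\Lambda=0$. For each $k\in\T$, fix a list of pairs $(i_t,j_t)$, $1\le t\le L_k$, as follows.
\begin{itemize}
\item If $k\le N-2$, then $L_k=\min\{s,2n\}$ and $(i_t,j_t)=(t,\lceil t/2\rceil)$.
\item If $k=N-1$, then $L_k=2n$ and the list enumerates $\{1,2\}\times\{1,\dots,n\}$.
\end{itemize}
In each list a coordinate $j$ occurs at most twice, and then with different values of $i$. Hence the vectors
\[
\mathbf v_t=\sqrt{P_{i_t}}\,(\e_{j_t},\alpha_{i_t}\e_{j_t})\in\R^{2n},\qquad 1\le t\le L_k,
\]
are linearly independent. Choose $\mathbf v_t^*\in\R^{2n}$ with $\langle\mathbf v_t^*,\mathbf v_{t'}\rangle=\one_{\{t=t'\}}$.

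Certain pairs consisting of a node and a coordinate will be called \emph{ports}. The pair $(\Omega,1)$ is a port. If $(\nu,j)$ is a port of level $k<N$, then $(\nu i_t,j_t)$, $1\le t\le L_k$, are ports, called its successors. A node of level less than $N$ carries at most one port. There are $K_0$ ports of level $N$, and we number them in the lexicographic order of the indices $t$ that lead to them.

At a node without a port, set $\Gamma=0$ if the level is less than $N$, and $\Phi=0$ if it is $N$. At a node of level $k<N$ with port $(\nu,j)$, define for $\theta=(x,y,z)$
\begin{equation}\label{eq:coef}
\left\{\begin{aligned}
&Y_t=\langle\mathbf v_t^*,(y,z)\rangle,\qquad Y=\sum_tY_t,\qquad X=x^{(j)}+\one_{\{k=0\}}(u-Y),\\
&X_t=X+\sum_{t'>t}Y_{t'}-\sum_{t'<t}Y_{t'},\\
&(b,\sigma)=\sum_tX_t\mathbf v_t^*,\qquad f=-Y\e_j .
\end{aligned}\right.
\end{equation}
For $n=1$, $(\alpha_1,\alpha_2)=(1,-1)$ and $k\ge1$, this is exactly \eqref{eq:model}.

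Let $\psi_1,\dots,\psi_{K_0}$ be smooth functions on $\R$ with $|\psi_i|\le\frac12$ and $|\psi_i'|\le\frac12$, each equal on $[-1,1]$ to a polynomial of degree at most $d$. If $(\nu,j)$ is the $i$-th port of level $N$, set
\begin{equation}\label{eq:Phi}
\Phi^{(j)}(\nu,x)=x^{(j)}-\PP(\nu)^{-1/2}\,\psi_i\big(\PP(\nu)^{1/2}x^{(j)}\big).
\end{equation}
The map $\xi\mapsto2\xi-\psi_i(\xi)$ is a bijection of $\R$, so we may define $\eta_i:\R\to\R$ by
\begin{equation}\label{eq:eta}
\eta_i\big(2\xi-\psi_i(\xi)\big)=\psi_i(\xi).
\end{equation}
Finally, let $Z=u_0-2Y$, with $Y$ taken at time $0$. It is a linear function of $(\theta_0,u_0)$, so it may be used in the running cost $l(0,\cdot)$.

\begin{lem}[Composition]\label{lem:comp}
The system \eqref{eq:coef}--\eqref{eq:Phi} satisfies Assumption \ref{ass:mon} and the conditions on the state equation in Assumption \ref{ass:poly}. Its Lipschitz and monotonicity constants do not depend on $N$. Along its solution,
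\begin{equation}\label{eq:comp}
Z=\eta_{K_0}\circ\cdots\circ\eta_2\circ\eta_1(u_0).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: Monotonicity.} By antisymmetry, $\sum_tX_tY_t=XY$. At a node with a port we therefore have
\[
\langle\widehat\Gamma,\widehat\theta\rangle=-\widehat Y\widehat x^{(j)}+\widehat X\widehat Y=-\one_{\{k=0\}}\widehat Y^2\le0 .
\]
The map $f$ does not depend on $x$. At a terminal node with ports, $\Phi$ acts on each of the $n$ coordinates separately, with slopes in $[\frac12,\frac32]$. Thus Assumption \ref{ass:mon} holds with $\mu=0$, $v=\frac12$ and $\mathsf A_k=0$, where $\mathsf G=I$ at those terminal nodes and $\mathsf G=0$ at the others. The vectors $\mathbf v_t^*$ depend only on $n$ and the law of the noise. By Lemma \ref{lem:wp} there is a unique solution.

\emph{Step 2: One node.} Along the solution, every coordinate of $y$ that does not belong to a port is zero. At a node $\nu$ of level $k<N$ with a port, it follows that
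\[
(y'_{k+1},z'_{k+1})=\sum_t\sqrt{P_{i_t}}\;y_{k+1}^{(j_t)}(\nu i_t)\,\mathbf v_t .
\]
Pairing with $\mathbf v_t^*$, and using the forward equation for the second identity, we obtain
\begin{equation}\label{eq:XY}
Y_t=\sqrt{P_{i_t}}\;y_{k+1}^{(j_t)}(\nu i_t),\qquad
X_t=\langle\mathbf v_t,(b,\sigma)\rangle=\sqrt{P_{i_t}}\;x_{k+1}^{(j_t)}(\nu i_t).
\end{equation}
The definition of $X_t$ gives
\begin{equation}\label{eq:circ}
X_1+Y_1=X+Y,\qquad X_{t+1}+Y_{t+1}=X_t-Y_t,\qquad X_{L_k}-Y_{L_k}=X-Y .
\end{equation}

\emph{Step 3: The whole tree.} To a port $(\nu,j)$ of level $k\ge1$ attach the numbers
\[
a=\PP(\nu)^{1/2}\big(x_k^{(j)}+y_k^{(j)}\big)(\nu),\qquad c=\PP(\nu)^{1/2}\big(x_k^{(j)}-y_k^{(j)}\big)(\nu).
\]
At level $0$ use $a=X+Y$ and $c=X-Y$. Since $x_0=0$, these equal $u_0$ and $Z$.

By \eqref{eq:XY} and \eqref{eq:circ}, a port has the same $a$ as its first successor and the same $c$ as its last successor. Also, the $c$ of each successor is the $a$ of the next one. By backward induction on the level, the same statements hold with ``terminal descendant'' in place of ``successor''. For the terminal ports this means
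\[
a_1=u_0,\qquad a_{i+1}=c_i,\qquad c_{K_0}=Z .
\]
At the $i$-th terminal port, put $\xi_i=\PP(\nu)^{1/2}x_N^{(j)}(\nu)$. By \eqref{eq:Phi}, $a_i=2\xi_i-\psi_i(\xi_i)$ and $c_i=\psi_i(\xi_i)$. Hence $c_i=\eta_i(a_i)$, which proves \eqref{eq:comp}.

Finally, $|c_i|\le\frac12$ and $|a_i|\le1$, so $|\xi_i|=|a_i+c_i|/2\le\frac34$. All terminal states thus lie in an open set on which $\Phi$ is polynomial.
\end{proof}

\begin{rem}
Composition is compatible with strict monotonicity in $x$. With $\pm1$ noise, the scalar system
\[
x_{k+1}=z'_{k+1}+(4x_k-y'_{k+1}-6z'_{k+1})w_k,\qquad y_k=3x_k-4z'_{k+1}
\]
has $\langle\Gamma,\theta\rangle=-3x^2+8xz-6z^2\le-\frac13x^2$. In the notation of the introduction, it satisfies $a^+=a$, $a^-=-c^+$ and $c^-=2c$.
\end{rem}

One family of functions serves for all the examples in this section. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-1,1]$. For $0\le\delta\le1$, put
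\begin{equation}\label{eq:psi}
\psi^\delta(\xi)=\rho\,\chi(\xi)\prod_{i=1}^d\Big(\xi-\delta\cos\frac{(2i-1)\pi}{2d}\Big).
\end{equation}
Here $\rho\in(0,1]$ is any number so small that $|\psi^\delta|\le\frac12$ and $|(\psi^\delta)'|\le\frac12$ for all such $\delta$. On $[-1,1]$ we have $\psi^0(\xi)=\rho\xi^d$. For $\delta>0$ we have there $\psi^\delta(\xi)=\rho2^{1-d}\delta^dT_d(\xi/\delta)$, where $T_d$ is the Chebyshev polynomial.

\begin{thm}[Sharpness of the order]\label{thm:order}
Let $s<\infty$. For all $n,N\ge1$, $d\ge2$ and $h\in\{1,2\}$, there is a problem satisfying Assumptions \ref{ass:mon} and \ref{ass:poly}, with $U_k=[-1,1]$ and $\Lambda=0$, whose cost depends only on $u_0$ and satisfies
\[
J(u)=-C\,u_0^{\,hd^{K_0}}\big(1+o(1)\big)\quad\text{as }u_0\to0,\qquad C>0 .
\]
The control $u^*=0$ is not a local minimizer, but all its variations of order less than $hd^{K_0}$ vanish in every direction. If $h=1$, it is a convex extremal. If $s\le2n$, the bound in Theorem \ref{thm:upper}(i) is attained.
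\end{thm}

\begin{proof}
Take $\psi_i=\psi^0$ for all $i$. Let $l(0,\cdot)=-Z^h$, and let all other costs be zero. By \eqref{eq:eta},
\[
\eta_i(a)=\rho(a/2)^d\big(1+o(1)\big)\quad\text{as }a\to0 .
\]
Lemma \ref{lem:comp} then gives $Z=C_1u_0^{d^{K_0}}(1+o(1))$ with $C_1>0$. This proves the expansion, and $J(u)<J(0)$ for small $u_0>0$. For $h=1$ the costs are affine, so Lemma \ref{lem:alg}(iii) applies.
\end{proof}

For $n=1$ and $\pm1$ noise, all the coefficients in this example are deterministic. Next we split its zero of high order into distinct zeros. This shows how badly the sufficient maximum principle can fail for nonlinear $\Phi$.

\begin{thm}[Failure of sufficiency]\label{thm:count}
Let $s<\infty$, $n,N\ge1$ and $d\ge2$. There is a problem satisfying Assumptions \ref{ass:mon} and \ref{ass:poly}, with $U_k=[-1,1]$, $\Lambda=0$, a convex quadratic cost and a random terminal map, such that:

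(i) there are exactly $d^{K_0}$ optimal controls, all on one open segment;

(ii) at least $d^{K_0}-1$ convex extremals are not optimal.

\noindent The map $\Phi$ can be taken arbitrarily close to a linear map in the $C^1$ norm. If $s\le2n$, the bound in Theorem \ref{thm:upper}(ii) is attained for $h=2$.
\end{thm}

\begin{proof}
\emph{Step 1: Counting the zeros of $Z$.} Put
\[
\delta_1=\tfrac13,\qquad \delta_{i+1}=\tfrac13\rho2^{1-d}\delta_i^d,\qquad I_i=(-3\delta_i,3\delta_i),
\]
and take $\psi_i=\psi^{\delta_i}$. The polynomial $T_d$ takes every value in $(-1,1)$ at $d$ distinct points of $(-1,1)$. So for $c\in I_{i+1}$, the equation $\psi_i(\xi)=c$ has $d$ distinct solutions in $(-\delta_i,\delta_i)$. The corresponding points $a=2\xi-c$ are distinct, lie in $I_i$ and satisfy $\eta_i(a)=c$.

Starting from $0\in I_{K_0+1}$ and using \eqref{eq:comp}, we find $d^{K_0}$ zeros of $Z$ in $I_1=(-1,1)$. There are no others in $[-1,1]$. Indeed, each $\eta_i$ maps $[-1,1]$ into itself, and it is at most $d$-to-one there because the corresponding $\xi$ lies in $[-\frac34,\frac34]$.

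\emph{Step 2: The cost.} Take $J(u)=Z^2+\E\sum_{k\ge1}u_k^2$. The optimal controls are those with $Z=0$ and $u_k=0$ for $k\ge1$. This proves (i).

Between two consecutive zeros, the function $u_0\mapsto Z^2$ has a positive maximum. At such a point, with $u_k=0$ for $k\ge1$, we have $\nabla J=0$ and $J>0$. Lemma \ref{lem:alg}(iii) gives (ii). Letting $\rho\to0$ in \eqref{eq:psi} proves the claim about $\Phi$.
\end{proof}

Variations along segments do not by themselves decide local optimality when there are several control variables. We now show that the full Taylor polynomial does, at a degree of comparable size.

Fix $n,m,N,d,h$ and the law of the noise, and consider all problems satisfying Assumptions \ref{ass:mon} and \ref{ass:poly}. Let $D^*$ be the least $D$ such that, throughout this class, local optimality of an interior control is determined by the Taylor polynomial of $J$ of degree $D$ at that control.

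\begin{thm}[Necessary and sufficient condition of finite order]\label{thm:local}
Let $s<\infty$, let Assumptions \ref{ass:mon} and \ref{ass:poly} hold, and let $u^*$ be an interior point of $\U\subset\R^M$. Put $\overline D=2^{M+2}d^{2K}$, and let $T$ be the Taylor polynomial of degree $\overline D$ of $\tilde u\mapsto J(u^*+\tilde u)-J(u^*)$. Then $u^*$ is a local minimizer if and only if
\begin{equation}\label{eq:test}
\liminf_{\eps\downarrow0}\;\eps^{-\overline D}\min_{|\tilde u|=\eps}T(\tilde u)\ge0 .
\end{equation}
Moreover,
\[
hd^{K_0}\le D^*\le2^{M+2}d^{2K}.
\]
In particular, for fixed $n,m,d$ and $s\le2n$, the quantity $\log D^*$ is of exact order $s^N$.
\end{thm}

\begin{proof}
Translate so that $u^*=0$ and $J(0)=0$. For small $t>0$, let $\omega(t)=\min\{J(u):|u|^2=t\}$. This function is semialgebraic and tends to $0$ as $t\downarrow0$. By the Puiseux expansion, either $\omega=0$ near $0$, or $\omega(t)\sim Ct^\kappa$ with $C\ne0$ and $\kappa>0$. We bound $\kappa$.

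\emph{Step 1: Lagrange equations.} Let $V$ be the set of complex points $(\zeta,u,\lambda,\tau)$ such that
\[
F=0,\qquad \partial_\zeta\mathcal J+\lambda^\top\partial_\zeta F=0,\qquad \partial_u\mathcal J+\lambda^\top\partial_uF=2\tau u^\top .
\]
By Lemma \ref{lem:alg}(i) and $h\le2$, there are $2K$ equations of degree at most $d$ and $M$ equations of degree two, and the rest are affine. Lemma \ref{lem:bez}(i) gives $\deg V\le\Delta:=2^Md^{2K}$.

Since $\partial_\zeta F$ is invertible, every minimizer of $J$ on a small sphere lifts to a point of $V$. Hence $(t,\omega(t))\in\Theta(V)$, where $\Theta=(u^\top u,\mathcal J)$.

\emph{Step 2: The image lies on a curve.} Let $W$ be an irreducible component of $V$. On its smooth locus $dF=0$, so the Lagrange equations give $d\mathcal J=\tau\,d(u^\top u)$. Thus $\Theta|_W$ has rank at most one, and the closure of $\Theta(W)$ is a point or an irreducible plane curve.

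Suppose it is a curve of degree $j$. A generic line meets it in $j$ distinct points, all in $\Theta(W)$. The preimage of that line in $W$ is the intersection of $W$ with a hypersurface of degree at most two. It has at most $2\deg W$ irreducible components, and each is mapped to a single point. Therefore $j\le2\deg W$.

If the image is a point, take a line through it. Multiplying the equations obtained from all components gives a nonzero polynomial $R$ of degree at most $2\Delta$ such that $R(t,\omega(t))=0$ for small $t$.

\emph{Step 3: The exponent.} Suppose $\omega(t)\sim Ct^\kappa$. Among the monomials $t^i\omega^j$ of $R$, the least value of $i+j\kappa$ must occur at least twice. Hence $\kappa=(i-i')/(j'-j)\le2\Delta$, that is, $2\kappa\le\overline D$.

By Taylor's theorem,
\[
\min_{|\tilde u|=\eps}T(\tilde u)=\omega(\eps^2)+O(\eps^{\overline D+1}).
\]
If $u^*$ is a local minimizer, then $\omega\ge0$ near $0$ and \eqref{eq:test} follows. Otherwise $C<0$, and $\eps^{-\overline D}\omega(\eps^2)$ tends to $C$ or to $-\infty$, so \eqref{eq:test} fails. This proves the criterion and the upper bound on $D^*$.

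\emph{Step 4: The lower bound.} Take the problem of Theorem \ref{thm:order}, leaving any extra control coordinates unused. At $u^*=0$ its Taylor polynomial of degree $hd^{K_0}-1$ vanishes, and $u^*$ is not a local minimizer. The same system with zero cost has the same Taylor polynomial, and for it $u^*$ is optimal. Hence $D^*\ge hd^{K_0}$. The last assertion follows from \eqref{eq:K} and $M\le2ms^{N-1}$.
\end{proof}

The upper bounds depend on the size of the support of the noise. This dependence cannot be removed.

\begin{thm}[Noise with infinite support]\label{thm:infinite}
Let $s=\infty$. For every integer $D\ge1$, there is a problem with random coefficients satisfying Assumptions \ref{ass:mon} and \ref{ass:poly}, with $n=m=h=1$ and $N=d=2$, such that $J(u)=-u_0^D(1+o(1))$ as $u_0\to0$.
\end{thm}

\begin{proof}
Since the support is infinite, there is a function $\tau$ of $w_0$ that takes exactly $D$ values in $(0,1]$, each with positive probability. The Vandermonde matrix of these values is invertible. So there is a function $\vartheta$ of $\tau$ with
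\[
\E[\vartheta\tau^{j-1}]=0\quad(1\le j<D),\qquad \E[\vartheta\tau^{D-1}]<0 .
\]
Let $U_k=[-1,1]$, take $\psi^0$ from \eqref{eq:psi} with $d=2$, and consider
\[
x_0=0,\quad y_0=0,\quad x_1=u_0,\quad y_1=y'_2,\quad x_2=x_1-y'_2,\quad y_2=x_2-\tau\psi^0(x_2).
\]
Here $\langle\widehat\Gamma,\widehat\theta\rangle$ equals $0$ at time $0$ and $-\widehat y^{\,2}$ at time $1$. Assumption \ref{ass:mon} holds with $\mu=0$, $v=\frac12$, $\mathsf G=1$ and $\mathsf A_k=0$.

Both $x_2$ and $y_2$ are $\F_0$-measurable, so $2x_2-\tau\psi^0(x_2)=u_0$. This gives $|x_2|\le\frac34$ and
\[
x_2=\frac{1-\sqrt{1-\rho\tau u_0}}{\rho\tau}=\sum_{j\ge1}c_j(\rho\tau)^{j-1}u_0^j,\qquad c_j>0 .
\]
Take $J(u)=\E[\vartheta x_2]$ and multiply $\vartheta$ by a suitable positive constant.
\end{proof}

\section{Application in a linear quadratic problem}

\subsection{Problem background}

The storage model of \cite[Section 4]{NMM} describes stored energy $x_k$, a reserve requirement $y_k$ and a dispatch decision $u_k$ by
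\begin{equation}\label{eq:lq}
\left\{\begin{aligned}
x_{k+1}&=A_kx_k-Q_ky'_{k+1}+C_{1k}u_k+(B_k^\top x_k-L_kz'_{k+1}+C_{2k}u_k)w_k,\\
y_k&=A_k^\top y'_{k+1}+B_kz'_{k+1}+A_{1k}x_k+C_{3k}u_k,\\
x_0&=-N_0y_0,\qquad y_N=\Phi(x_N).
\end{aligned}\right.
\end{equation}
There $\Phi(x)=N_1x$, the matrices $Q_k,L_k$ are positive semidefinite, and $N_0,N_1$ are positive definite. The cost is a sum of positive semidefinite quadratic forms in $x_N$, $y_0$, $x_k$, $y'_{k+1}$, $z'_{k+1}$ and $u_k$, with uniformly positive definite control weight $C_{4k}$. The controls are unconstrained, and the optimal one is characterized by
\begin{equation}\label{eq:formula}
u_k=C_{4k}^{-1}\big(-C_{1k}^\top p'_{k+1}-C_{2k}^\top q'_{k+1}+C_{3k}^\top r_k\big).
\end{equation}

This model has two features that the example of Theorem \ref{thm:order} lacks. Its drift does not contain $z'$ and its noise coefficient does not contain $y'$, which excludes \eqref{eq:model}. Its cost also carries a uniformly positive weight on every control. We show that doubly exponential degeneracy still occurs when the terminal requirement is quadratic.

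\subsection{A storage problem with quadratic terminal coupling}

Let $w_k=\pm1$, $n=3$ and $m=1$. Take
\[
A_k=\frac1{\sqrt2}\begin{pmatrix}1&1&0\\0&0&0\\0&0&\sqrt2\end{pmatrix},\qquad
B_k^\top=\frac1{\sqrt2}\begin{pmatrix}1&-1&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
Q_k=\e_2\e_2^\top,\qquad N_0=I .
\]
Let $C_{2k}=\one_{\{k=0\}}\e_3$ and $C_{3k}=-\one_{\{k=0\}}\e_1$, and let $L_k$, $A_{1k}$ and $C_{1k}$ vanish. Fix a smooth function $\psi$ with $|\psi'|\le\frac12$ and $\psi(t)=t^2$ for $|t|\le\frac18$. Set
\[
\Phi(x)=\Big(x^{(1)}+\psi(x^{(2)}),\;\;x^{(2)}+\psi(x^{(1)}),\;\;x^{(3)}-2+\psi(x^{(3)}-1)\Big).
\]
All these data are deterministic and independent of $N$.

\begin{pro}\label{pro:lq}
For each choice of sign, minimize
\[
J_\pm(u)=\frac12\big(y_0^{(3)}\mp y_0^{(2)}\big)^2+\frac12\,\E\sum_{k\in\T}u_k^2
\]
over all controls with $U_k=\R$, subject to \eqref{eq:lq}.
\end{pro}

\begin{thm}\label{thm:lq}
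The system above satisfies Assumption \ref{ass:mon}. For each $N\ge1$ there is $c_N>0$ such that, as $u_0\to0$,
\begin{equation}\label{eq:lqexp}
J_\pm(u)=\frac12+\frac12\,\E\sum_{k=1}^{N-1}u_k^2\;\pm\;c_N\,u_0^{\,2^{2^N}}\big(1+o(1)\big).
\end{equation}
For both signs, $u^*=0$ is a convex extremal with $H_{uu}=1$, and it satisfies \eqref{eq:formula}. It is a strict local minimizer of $J_+$ and is not a local minimizer of $J_-$. The two costs have the same derivatives at $u^*$ of every order less than $2^{2^N}$.
\end{thm}

\begin{proof}
\emph{Step 1: Well-posedness.} We have $\langle\widehat\Gamma,\widehat\theta\rangle=-\langle Q_k\widehat y,\widehat y\rangle\le0$ and $\langle\widehat\Lambda,\widehat y\rangle=-|\widehat y|^2$. The map $f$ does not depend on $x$, and $\Phi_x-I$ has operator norm at most $\frac12$. So Assumption \ref{ass:mon} holds with $\mu=0$, $v=\frac12$, $\mathsf G=I$ and $\mathsf A_k=0$.

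The state depends only on $u_0$, and it does so continuously by Lemma \ref{lem:wp}. For $u_0=0$ it is $x_k=\e_3$, $y_k=-\e_3$. When the controls are restricted to a small interval, Assumption \ref{ass:poly} therefore holds with $d=h=2$. By Lemma \ref{lem:alg}, $J_\pm$ is analytic near $0$.

\emph{Step 2: The third coordinate.} Put $t=x_0^{(3)}=-y_0^{(3)}$. Then $x_N^{(3)}=t+u_0w_0$ and $y_0^{(3)}=\E y_N^{(3)}$. Near $x^{(3)}=1$ we have $\Phi^{(3)}(x)=(x^{(3)})^2-x^{(3)}-1$. For small $u_0$ this gives $-t=t^2+u_0^2-t-1$, that is,
\begin{equation}\label{eq:circle}
t^2+u_0^2=1 .
\end{equation}

\emph{Step 3: The first two coordinates.} Put $\tilde y_k=y_k+\one_{\{k=0\}}u_0\e_1$, and mark the two children of a node by $\pm$. The equations at a node read
\begin{equation}\label{eq:node}
\begin{gathered}
\sqrt2\,\big(x^{(1)},\tilde y^{(1)}\big)=\big(x^{(1),+},y^{(1),+}\big),\qquad
\sqrt2\,\big(x^{(2)},\tilde y^{(2)}\big)=\big(x^{(1),-},y^{(1),-}\big),\\
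x^{(2),+}=x^{(2),-}=-\tfrac12\big(y^{(2),+}+y^{(2),-}\big).
\end{gathered}
\end{equation}
Consider a node of level $k$, and let $L=2^{N-k}$. We claim that there are numbers $\xi_0,\dots,\xi_L$, each a value of $x_N^{(1)}$ or $x_N^{(2)}$, such that
\begin{equation}\label{eq:chain}
4\xi_i+\psi(\xi_{i-1})+\psi(\xi_{i+1})=0\qquad(0<i<L)
\end{equation}
and
\[
\sqrt L\,\big(x^{(1)},\tilde y^{(1)}\big)=\big(\xi_0,\;\xi_0+\psi(\xi_1)\big),\qquad
\sqrt L\,\big(x^{(2)},\tilde y^{(2)}\big)=\big(\xi_L,\;\xi_L+\psi(\xi_{L-1})\big).
\]
For $k=N$ this is the terminal condition. Suppose that the two children of a node have such sequences $\xi^\pm_0,\dots,\xi^\pm_L$. The last line of \eqref{eq:node} gives
\[
\xi_L^+=\xi_L^-,\qquad 4\xi_L^++\psi(\xi_{L-1}^+)+\psi(\xi_{L-1}^-)=0 .
\]
Hence the sequence $\xi_0^+,\dots,\xi_L^+,\xi_{L-1}^-,\dots,\xi_0^-$ satisfies \eqref{eq:chain}. The first line of \eqref{eq:node} gives its two end conditions. The claim follows by backward induction.

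At level $0$ we have $L=2^N$, and the condition $x_0=-y_0$ becomes
\[
2\xi_0+\psi(\xi_1)=2^{N/2}u_0,\qquad 2\xi_L+\psi(\xi_{L-1})=0 .
\]
All the $\xi_i$ tend to $0$ with $u_0$. For small $u_0$ we thus have $\xi_L=-\frac12\xi_{L-1}^2$. If $0<i<L$ and $\xi_{i+1}=O(\xi_i^2)$, then \eqref{eq:chain} yields
\[
\xi_i=-\tfrac14\xi_{i-1}^2\big(1+o(1)\big).
\]
By downward induction this holds for all $0<i<L$. The first boundary condition then gives $\xi_0=2^{N/2-1}u_0(1+o(1))$. Consequently
\begin{equation}\label{eq:y2}
y_0^{(2)}=-2^{-N/2}\xi_L=c_N\,u_0^{\,2^L}\big(1+o(1)\big),\qquad c_N>0 .
\end{equation}

\emph{Step 4: The cost.} By \eqref{eq:circle},
\[
\tfrac12\big(y_0^{(3)}\mp y_0^{(2)}\big)^2+\tfrac12u_0^2=\tfrac12\pm t\,y_0^{(2)}+\tfrac12\big(y_0^{(2)}\big)^2 .
\]
Since $t\to1$, equation \eqref{eq:y2} proves \eqref{eq:lqexp}. In particular $\nabla J_\pm(0)=0$. By Lemma \ref{lem:alg}(iii) and its proof, $H_u^*(k)=0$, which is \eqref{eq:formula}. As $H$ is convex, $u^*=0$ is a convex extremal. The remaining assertions follow from \eqref{eq:lqexp} and analyticity.
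\end{proof}

With five periods, the first derivative of the cost that distinguishes these two problems has order $2^{32}$.

\section{Conclusion}

For affine monotone dynamics with a polynomial terminal map and a cost of degree $h\le2$, full coupling changes the worst-case order of the first nonzero variation from at most $hd$ to a doubly exponential function of the horizon. When the noise has $s\le2n$ values, that order is exactly $hd^{2ns^{N-1}}$. The same construction shows that the sufficient maximum principle cannot be extended to all nonlinear terminal maps, or even to all those close to linear ones. For finitely supported noise, a higher-order characterization of interior local minimizers does exist, but its order must be doubly exponential.

Three questions remain open here. For $2n<s<\infty$ and $N\ge2$, we have only placed the worst order between $hd^{(2n)^N}$ and $hd^{2ns^{N-1}}$. The exact value of $D^*$ is not determined. Finally, our examples leave room for approximate sufficiency theorems, in which the excess cost of an extremal is bounded by the size of the nonlinearity.

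\end{document}
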